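\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}

\title{\LARGE\bf Distributed Manipulation with Unknown Friction Cones: Force Closure Suffices for Light Fingertips with Slip Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that carry a rigid object through unilateral contacts with Coulomb friction. The agents do not communicate or measure forces. They do not know the object's inertia, each other's contact points, or their own contact normals and friction coefficients. Each agent knows a rough inward direction and measures, without error, the motion and the slip velocity of its own fingertip. The fingertips start at rest on the object and are point masses that are light compared with it, by a factor that depends on the grasp. We give one local control law and prove that, for every force-closure grasp and every bound on the loads, sufficiently large gains make the tracking error and the total slip over infinite time as small as desired. No contact opens, and the forces stay bounded as the accuracy is increased. Without force closure no controller can achieve this, and with unknown friction some slip can be unavoidable even for a centralized controller with force sensors. As a consequence, timed plans for Metric Interval Temporal Logic (MITL) tasks can be executed under the same assumptions.
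\end{abstract}

\section{Introduction}

Robots that carry a payload together usually hold it by friction. They must then squeeze it, and the squeezing forces must cancel each other while each lies in the friction cone of its contact. Finding such forces is a convex problem for a planner that knows all the contact points, normals and friction coefficients. It is much less clear whether they can be found by agents that have none of this information and cannot talk to each other.

Verginis and Dimarogonas \cite{VD} showed that a team can execute MITL tasks without a dynamic model, force sensors or communication. They assume rigid grasps and known geometry, and name the removal of these assumptions as future work. In \cite{VMD} the grasps are still rigid, and an internal force computed off-line is suggested against sliding. Unknown attachment points are handled in \cite{CSS}, again for rigid attachments. For frictional contacts, the controller of \cite{VSD} is given the friction cones. The blind grasping controller of \cite{SOMC} needs no model of the object, but it uses the contact points of all fingers and is analyzed for contacts that do not slip.

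A second line of work reacts to slip. Human digits adapt their forces independently to the local friction \cite{EWJ}. Veiga, Edin and Peters \cite{VEP} built on this observation and showed experimentally that stable grasps emerge from independent per-finger slip controllers. Recent controllers coordinate the fingers instead, through the grasp matrix \cite{AAG} or through a cone program with an estimated friction coefficient \cite{Ke}. We are not aware of a theorem that says which grasps can be held by independent slip reflexes.

Mechanics explains the difficulty. Melan's theorem \cite{Melan} states that an elastoplastic structure undergoes only bounded plastic flow, or \emph{shakes down}, if some residual stress is safe for all the loads. The theorem needs the flow to be normal to the yield surface. Coulomb slip is not normal to the friction cone, and Melan's theorem fails in general for frictional systems in which slip changes the normal reactions \cite{KCB}. Grasps have this coupling. Hence the existence of a good squeeze does not imply that the fingers will find one.

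In this paper, we restore normality by feedback. When a contact slips, the component of the slip velocity perpendicular to the contact force is an outward normal of the friction cone. It is parallel to the corrected velocity of De Saxc\'e and Feng \cite{DSF}, but it can be formed without knowing the surface normal or the friction coefficient. Each agent rotates its force against this vector. An argument in the manner of Melan, and of Novikoff's bound on the mistakes of a perceptron \cite{Nov}, then bounds the slip of the whole team. We prove the following.
\begin{itemize}
\item With light point-mass fingertips, rough inward directions and large enough gains, this local law carries every force-closure grasp with arbitrarily small error and total slip. The contact forces are bounded independently of the accuracy (Theorem \ref{th:main}). The proof covers the rigid-body dynamics, curved surfaces and arbitrary bounded loads.
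\item Force closure is necessary for this guarantee, even for a centralized controller with a full model (Theorem \ref{th:nec}). Small slip cannot be replaced by zero slip (Proposition \ref{pr:slip}).
\item Under the assumptions of the first item, the timed plans of \cite{VD} can be executed (Theorem \ref{th:mitl}).
\end{itemize}
These results do not contain the rigid-grasp theorem of \cite{VD}, which allows arbitrary agent inertia and needs no bound on the loads to choose its gains.

Section \ref{sec:pre} collects notation and background, and Section \ref{sec:prob} gives the model. Section \ref{sec:main} contains the protocol and the theorems. Section \ref{sec:ex} treats an example, and Section \ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $S(x)y=x\times y$. For $x\neq0$, $P(x)=I-xx^T/|x|^2$ is the projection onto the plane perpendicular to $x$. A symbol without its agent index, such as $\lambda$, denotes the stack of the vectors $\lambda_1,\dots,\lambda_N$. Units are fixed once and for all.

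\subsection{Metric Interval Temporal Logic}
A timed word is a sequence of sets of atomic propositions with increasing time stamps. MITL formulas \cite{AFH} are evaluated on timed words in the point-wise semantics, as in \cite{VD}. We use only that satisfaction depends on the timed word alone.

\subsection{Dynamical Systems}
\begin{thm}[\cite{Fil}]\label{th:fil}
Let $F(t,z)$ be a bounded set-valued map, defined for $t\ge0$ and $z$ in an open set $Z$. Suppose that it has nonempty compact convex values, is measurable in $t$, and has a closed graph in $z$. Then $\dot z\in F(t,z)$ has a local absolutely continuous solution through every initial point. A solution that stays in a compact subset of $Z$ can be continued.
\end{thm}

\section{Problem Formulation}\label{sec:prob}

\subsection{System Model}

\subsubsection{Kinematics}
The object has pose $(R,p)\in SO(3)\times\mathbb R^3$, with $R(0)=I$ and $p(0)=0$. Its body twist is $V=(R^T\dot p,\omega)$, where $\dot R=RS(\omega)$. The fingertip of agent $i$ is at $x_i=p+Rr_i$, and we put $r_i^0=r_i(0)=x_i(0)$. Let $J(r)=[\,I\;\;-S(r)\,]$, so that $J(r)V$ is the velocity, in the object frame, of the material point $r$. The \emph{slip velocity} of fingertip $i$ is $s_i=R\dot r_i$. We write $J_i=J(r_i^0)$, $J$ for the stack of the $J_i$, and $G=J^T$ for the grasp matrix.

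\subsubsection{Object Dynamics}
Let $\lambda_i$ be the force of fingertip $i$ on the object, in the object frame. Then
\begin{equation}\label{eq:obj}
M\dot V+c(V)=\sum_i J(r_i)^T\lambda_i+w_O(t).
\end{equation}
Here $M$ is the constant positive definite inertia matrix, $c(V)$ is the gyroscopic term, which is quadratic in $V$ and linear in $M$, and $w_O$ is a measurable load that includes gravity.

\subsubsection{Agent Dynamics}
Each agent applies a force $u_i\in\mathbb R^3$ to a fingertip of mass $m_i>0$:
\begin{equation}\label{eq:tip}
m_i\ddot x_i=u_i-R\lambda_i+w_i(t),
\end{equation}
where $w_i$ is a measurable load. The object and the fingertips are initially at rest.

\subsubsection{Contacts}
Near $r_i^0$ the object has a smooth signed distance function $d_i$, positive outside, with $d_i(r_i^0)=0$. The inward normal is $n_i=-\nabla d_i$. The friction coefficient is $\mu_i=\tan\theta_i>0$. The friction cone $\mathcal K_i(r)$ is the closed circular cone with axis $n_i(r)$ and half-angle $\theta_i$. We require $d_i(r_i)\ge0$ and, for almost all $t$,
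\begin{equation}\label{eq:coul}
\begin{gathered}
\lambda_i\in\mathcal K_i(r_i),\qquad \lambda_i=0\ \text{ if } d_i(r_i)>0,\\
\lambda_i=(n_i\cdot\lambda_i)\Big(n_i+\mu_i\frac{\dot r_i}{|\dot r_i|}\Big)\ \text{ if }\dot r_i\ne0 .
\end{gathered}
\end{equation}
A \emph{solution} has locally absolutely continuous velocities and satisfies (\ref{eq:obj})--(\ref{eq:coul}). We do not assume that solutions are unique.

\subsubsection{Information}
The agents share a clock and a \emph{plan} $(R_d(t),p_d(t))$. The plan is a rigid displacement that starts at rest from $(I,0)$ and has a Lipschitz body twist $V_d=(v_d,\omega_d)$. The loads and the plan are \emph{bounded by} $B\ge1$ if
\[
|w_O|,\ |w_i|,\ |V_d|^2,\ |\dot V_d|\le B .
\]
Agent $i$ measures only $x_i$, $\dot x_i$ and $s_i$. Its only knowledge of the contact is the following.

\begin{assum}\label{as:dir}
Agent $i$ knows a unit vector $a_i$ whose angle to $n_i(r_i^0)$ is less than $\pi/2-\theta_i$.
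\end{assum}

For $\mu_i\le1$, any error below $45^\circ$ is allowed. The direction $a_i$ need not lie in the friction cone.

We measure the tracking error by
\[
q=R_d^T(p-p_d),\qquad Q=R_d^TR=e^{S(\vartheta)},
\]
and define $\Omega$ by $\dot Q=S(\Omega)Q$. Put $\mathcal E=|q|+|\vartheta|+|\dot q|+|\Omega|$. The \emph{total slip} is $\mathcal S=\sum_i\int_0^\infty|s_i|\,dt$.

\subsection{Force Closure}
Let $\mathcal K=\prod_i\mathcal K_i(r_i^0)$. The grasp has \emph{force closure} if $G\mathcal K=\mathbb R^6$. This holds if and only if $G$ is onto and $\ker G$ meets the interior of $\mathcal K$ \cite{MLS}. The next definition makes these properties quantitative.

\begin{defn}\label{df:margin}
The grasp has \emph{margin} $\gamma\in(0,1)$ if:
\begin{enumerate}
\item[(a)] there is $\lambda^*\in\ker G$ with $|\lambda^*|\le1$ such that each $\mathcal K_i(r_i^0)$ contains the ball of radius $\gamma$ about $\lambda_i^*$;
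\item[(b)] $|JV|\ge\gamma|V|$ for all $V\in\mathbb R^6$;
\item[(c)] $a_i\cdot\lambda_i\ge\gamma|\lambda_i|$ for all $\lambda_i\in\mathcal K_i(r_i^0)$;
\item[(d)] $N\le1/\gamma$, $|r_i^0|\le1/\gamma$, $\gamma I\preceq M\preceq I/\gamma$, and $d_i$ is smooth with $\|\nabla^2d_i\|\le1/\gamma$ within distance $\gamma$ of $r_i^0$.
\end{enumerate}
\end{defn}

Every force-closure grasp that satisfies Assumption \ref{as:dir} has some positive margin. From (a) and (c) we get
\begin{equation}\label{eq:basic}
\cos\theta_i\ge\gamma,\quad a_i\cdot n_i(r_i^0)\ge\gamma,\quad a_i\cdot\lambda_i^*\ge\gamma^2 .
\end{equation}

\subsection{Workspace Partition and Specification}
We use the abstraction of \cite{VD}. Suppose that the object and the agents always lie within distance $\hat L$ of the point $p$. The workspace is divided into finitely many cubes of side $2\hat L+2l_0$, labeled by atomic propositions. If $p$ follows the segment between the centers of two adjacent cubes with error less than $l_0$, the whole system passes from one cube to the other without leaving their union. Assigning a positive duration to each such move gives a finite weighted transition system $\mathcal T$.

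\begin{problem}\label{pb}
Given $\ell>0$, find control laws, each using only the information of its own agent, such that $\sup_t\mathcal E(t)\le\ell$ and $\mathcal S\le\ell$, with contact forces bounded independently of $\ell$. Use them to execute a timed run of $\mathcal T$ that satisfies a given MITL formula $\phi$.
\end{problem}

\section{Main Results}\label{sec:main}

\subsection{Control Design}
The protocol has three positive gains $\rho$, $k_p$ and $k_s$, common to all agents.

\textbf{Step I.} Agent $i$ forms its local errors
\begin{equation}\label{eq:local}
e_i=R_d^T(x_i-p_d)-x_i(0),\qquad \xi_i=\dot e_i-R_d^Ts_i+e_i .
\end{equation}

\textbf{Step II.} It keeps a force $\sigma_i\in\mathbb R^3$, with $\sigma_i(0)=\rho a_i$, and applies
\begin{align}
u_i&=R_d\sigma_i-k_ss_i,\label{eq:u}\\
\dot\sigma_i&=-k_p\dot\xi_i-k_s^2P(\sigma_i)R_d^Ts_i+k_s(\rho-|\sigma_i|)_+\,a_i .\label{eq:sig}
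\end{align}

The first term of (\ref{eq:sig}) is a PD controller. No acceleration has to be measured, because the agent can integrate $\sigma_i+k_p\xi_i$. The second term is the slip reflex, which turns the force without changing its size. The third term keeps the fingertip pressed against the object.

The following lemma shows that the reflex separates the current force from every force well inside the cone. Its error term will be paid for by the kinetic energy of the fingertip.

\begin{lem}\label{lm:cut}
Let a circular cone have unit axis $n$ and half-angle $\theta$, with $\mu=\tan\theta$ and $\cos\theta\ge\gamma$. Suppose that it contains the ball of radius $\gamma/2$ about a vector $\lambda^*$ with $|\lambda^*|\le1$. Let $|\sigma|\ge1/2$, and let the angle between $\sigma$ and $n$ be at most $\theta+\eta$, where $\eta\ge0$. Then, for every $v\perp n$,
\begin{multline*}
\lambda^*\cdot P(\sigma)v\le-\tfrac38\gamma^2|v|+10\gamma^{-3}\eta|\sigma||v|\\
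+8\gamma^{-2}\big(\mu(n\cdot\sigma)|v|-\sigma\cdot v\big).
\end{multline*}
\end{lem}

\begin{proof}
We may take $|v|=1$. Put
\[
f=n\cos\theta+v\sin\theta,\qquad \nu=v\cos\theta-n\sin\theta .
\]
Then $f$ lies on the boundary of the cone and $\nu$ is the outward unit normal there, so $\lambda^*\cdot\nu\le-\gamma/2$. Since $P(f)v=\nu\cos\theta$, we have $\lambda^*\cdot P(f)v\le-\gamma^2/2$.

Choose a unit vector $g$ in the cone within distance $\eta$ of $\sigma/|\sigma|$, and put $D=(\mu n-v)\cdot g$. We have $\mu n-v=(n/\cos\theta-f)/\sin\theta$ and $n\cdot g\ge\cos\theta$. Therefore $D\ge1-f\cdot g=|g-f|^2/2$, and
\[
\|P(\sigma)-P(f)\|\le\eta+\sqrt{2D}\le\eta+\tfrac18\gamma^2+4\gamma^{-2}D .
\]
Finally, $D\ge0$, $|\sigma|\ge1/2$ and $|\mu n-v|\le1/\gamma$ give
\[
D\le2|\sigma|D\le2(\mu n-v)\cdot\sigma+2\eta|\sigma|/\gamma .
\]
Combining these bounds with $\eta\le2\eta|\sigma|$ proves the claim.
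\end{proof}

\begin{thm}\label{th:main}
For every $\gamma\in(0,1)$ there are $\varepsilon\in(0,1)$ and $C>0$ with the following property. Suppose that the grasp has margin $\gamma$, that the loads and the plan are bounded by $B$, and that
\begin{equation}\label{eq:gains}
m_i\le\varepsilon,\quad \rho\ge B/\varepsilon,\quad k_p\ge\rho/\varepsilon,\quad k_s\ge k_p/\varepsilon .
\end{equation}
Then the closed loop (\ref{eq:obj})--(\ref{eq:coul}), (\ref{eq:local})--(\ref{eq:sig}) has a solution, and every solution extends to $[0,\infty)$. Along every solution, no contact opens, and
\[
\sup_t\mathcal E(t)\le\frac{C\rho}{k_p},\qquad \mathcal S\le\frac{C\rho}{k_s^2},\qquad |u_i|,|\lambda_i|\le C\rho\ \text{ a.e.}
\]
\end{thm}

\begin{proof}
Put
\[
\kappa=12/\gamma^2,\quad W_0=(\kappa+1/\gamma+1)^2,\quad L=\kappa+2\sqrt{W_0}.
\]
We shall choose $\eta\in(0,\gamma/4]$, $T\ge1$, $A\ge1$ and $\varepsilon$, in this order and depending only on $\gamma$. Constants in $O(\cdot)$ depend only on $\gamma$. The symbol $o(1)$ denotes a quantity bounded by a function of $(\gamma,\eta,T,A,\varepsilon)$ that tends to zero with $\varepsilon$. These bounds are uniform in time and over all the data allowed by the theorem. Relations that involve derivatives or contact forces hold almost everywhere.

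Use the fast time $\tau=k_st$, and denote $d/d\tau$ by a prime. Divide $\sigma_i$ and $\lambda_i$ by $\rho$, keeping their names. Define
\begin{gather*}
v_i=k_s\dot r_i/\rho,\qquad y_i=(1-|\sigma_i|)_+,\qquad \alpha=k_p/k_s,\\
\xi=(\dot q+q,\ \Omega+\vartheta)\in\mathbb R^6,\qquad \chi=k_p\xi/\rho .
\end{gather*}
Here, as an exception to our convention, $\xi$ is the error of the object and not the stack of the $\xi_i$. Let $\psi_i$ be the angle between $\sigma_i$ and $n_i=n_i(r_i)$, and put $\bar\psi=\arccos\gamma+\gamma/2<\pi/2$. Consider a solution on an initial interval on which
\begin{equation}\label{eq:boot}
\begin{gathered}
|\sigma|\le L,\quad |\sigma_i|\ge\tfrac12,\quad \psi_i\le\bar\psi,\quad |v_i|\le L+2,\\
|r_i-r_i^0|\le A\rho/k_s^2,\qquad |\xi|,|q|,|\vartheta|\le A\rho/k_p .
\end{gathered}
\end{equation}
These inequalities are strict at $\tau=0$. We shall show that they remain strict, with a uniform gap. By (\ref{eq:gains}) and (\ref{eq:boot}), the quantities $Q-I$, $\mathcal E$, $r_i-r_i^0$, $\dot r_i$, $n_i'$ and $\alpha$ are $o(1)$.

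\emph{Part 1: The contacts stay closed.}
The twist of the object is
\begin{equation}\label{eq:V}
V=\big(Q^T(v_d+\omega_d\times q+\dot q),\ Q^T(\omega_d+\Omega)\big).
\end{equation}
Hence $|V|^2=O(B)$, and (\ref{eq:obj}) gives $\dot V=O(\rho|\lambda|+B)$. Moreover,
\[
R^T\ddot x_i=\ddot r_i+J(r_i)\dot V+2\omega\times\dot r_i+\omega\times J(r_i)V .
\]
Since $R^Tu_i=\rho(Q^T\sigma_i-v_i)$, equation (\ref{eq:tip}) becomes
\begin{equation}\label{eq:v}
m_iv_i'+v_i=\sigma_i-\lambda_i+\delta_i,\qquad |\delta_i|\le o(1)(1+|\lambda|).
\end{equation}
The scaled gap $g_i=k_s^2d_i(r_i)/\rho$ has $g_i'=-n_i\cdot v_i$, so
\begin{equation}\label{eq:gap}
m_ig_i''+g_i'=n_i\cdot(\lambda_i-\sigma_i-\delta_i)+o(1).
\end{equation}
The left side vanishes almost everywhere on $\{g_i=0\}$, and $\lambda_i=0$ on $\{g_i>0\}$. In both cases $\gamma|\lambda_i|\le n_i\cdot\lambda_i\le L+o(1)(1+|\lambda|)$. It follows that $\lambda=O(1)$ and $\delta_i=o(1)$.

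Suppose that $g_i>0$ on a maximal open interval. At its left end, $g_i=g_i'=0$. On the interval, the right side of (\ref{eq:gap}) is at most $-\frac12\cos\bar\psi+o(1)<0$. This forces $g_i'<0$, a contradiction. Thus $g_i\equiv0$, and
\begin{equation}\label{eq:normal}
v_i\perp n_i,\qquad n_i\cdot\lambda_i=n_i\cdot\sigma_i+o(1)>0 .
\end{equation}
Since $\lambda_i\cdot v_i\ge0$, (\ref{eq:v}) also gives $|v_i|\le L+1$.

\emph{Part 2: The remaining closed-loop equations.}
We have $e_i=q+Qr_i-r_i^0$ and $R_d^Ts_i=Q\dot r_i$. Therefore $\xi_i=J_i\xi+b_i$, where
\begin{multline*}
b_i=\Omega\times(Qr_i-r_i^0)+Q(r_i-r_i^0)\\
+(Q-I-S(\vartheta))r_i^0 .
\end{multline*}
By (\ref{eq:boot}), $b_i=O(A^2\rho^2/k_p^2+A\rho/k_s^2)$. Differentiating (\ref{eq:V}) gives $\dot\xi=\dot V+\rho\,o(1)=O(\rho)$, and hence $\dot b_i=O(\rho)$. Thus $\beta_i=k_pb_i/\rho$ satisfies $\beta_i=o(1)$ and $\beta_i'=o(1)$. With $P_i=P(\sigma_i)$, equations (\ref{eq:obj}) and (\ref{eq:sig}) become
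\begin{align}
M\chi'&=\alpha\big(G\lambda+o(1)\big),\label{eq:chi}\\
\sigma_i'&=-J_i\chi'-\beta_i'-P_iQv_i+y_ia_i .\label{eq:s}
\end{align}
In particular,
\begin{equation}\label{eq:s2}
\sigma_i'=-P_iv_i+y_ia_i+o(1)=O(1).
\end{equation}

\emph{Part 3: Each force approaches its own cone.}
In this part we omit the index $i$. The subscripts $n$ and $t$ denote normal and tangential components. Let
\[
\bar v=(|\sigma_t|-\mu\sigma_n)_+\,\sigma_t/|\sigma_t|,
\]
with $\bar v=0$ if $\sigma_t=0$. This is a Lipschitz function of $(\sigma,n)$, so $m\bar v'=o(1)$. Let $\partial|\cdot|$ be the subdifferential of the norm on the tangent plane. Then $\sigma_t-\bar v\in\mu\sigma_n\partial|\bar v|$, and $\lambda_t\in\mu\lambda_n\partial|v|$ by (\ref{eq:coul}). Monotonicity of the subdifferential and (\ref{eq:normal}) give
\[
(v-\bar v)\cdot(\sigma_t-\bar v-\lambda_t)\le o(1)|v-\bar v| .
\]
Multiplying (\ref{eq:v}) by the tangent vector $v-\bar v$, we obtain $m|v-\bar v|'\le-|v-\bar v|+o(1)$. Since $v(0)=0$ and $|\bar v(0)|\le1$,
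\begin{equation}\label{eq:track}
|v-\bar v|\le e^{-\tau/m}+o(1).
\end{equation}

Put $X=(\psi-\theta)_+$, so that $|\bar v|=|\sigma|\sin X/\cos\theta$. The term $-P\bar v$ decreases $\psi$ at the rate $|\bar v|\cos\psi/|\sigma|$. With $c_0=(2/\pi)\cos\bar\psi$, relations (\ref{eq:s2}) and (\ref{eq:track}) give
\begin{align}
X'&\le-c_0X+2y+2e^{-\tau/m}+o(1),\label{eq:X}\\
|\sigma|'&=y\,a\cdot\sigma/|\sigma|+o(1).\label{eq:y}
\end{align}
By Definition \ref{df:margin}(c), $a\cdot\sigma/|\sigma|\ge\gamma-X-o(1)$.

Choose $T\ge1$ with $\pi e^{-c_0T}\le\eta$. On $[0,T]$, Gronwall's inequality in (\ref{eq:y}) gives $|\sigma|=1+o(1)$, and so $y=o(1)$. The integral of $e^{-\tau/m}$ is at most $\varepsilon$. Hence (\ref{eq:X}) gives $X\le X(0)e^{-c_0\tau}+o(1)$ on $[0,T]$, and $X(T)\le\eta/2+o(1)$.

After time $T$, as long as $X\le\eta$, (\ref{eq:y}) gives $y'\le-\gamma y/2+o(1)$. So $y$ remains $o(1)$, and $X'\le-c_0X+o(1)$. Thus $X$ cannot cross $\eta$. Restoring the index, we have shown that
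\begin{equation}\label{eq:near}
X_i\le\eta,\qquad |v_i|\le L\eta/\gamma+o(1)\qquad(\tau\ge T).
\end{equation}
By (\ref{eq:basic}), we also have, at all times, $\psi_i\le\arccos\gamma+\gamma/4+o(1)$ and $|\sigma_i|\ge1-o(1)$.

\emph{Part 4: The team shakes down.}
Let $\tau\ge T$. Multiplying (\ref{eq:v}) by $v_i$ and using (\ref{eq:coul}) and (\ref{eq:normal}) gives
\[
\mu_i(n_i\cdot\sigma_i)|v_i|-\sigma_i\cdot v_i\le-\tfrac12(m_i|v_i|^2)'+o(1)|v_i| .
\]
The cone $\mathcal K_i(r_i)$ contains the ball of radius $\gamma/2$ about $\lambda_i^*$, so Lemma \ref{lm:cut} applies. We require $10\gamma^{-3}L\eta\le\gamma^2/16$. Since $Q=I+o(1)$, we obtain
\begin{equation}\label{eq:cut}
\lambda_i^*\cdot P_iQv_i\le-\tfrac14\gamma^2|v_i|-4\gamma^{-2}(m_i|v_i|^2)' .
\end{equation}

Next we remove the fingertip accelerations from (\ref{eq:s}). Define
\[
\tilde\sigma=\sigma+\beta-\alpha JM^{-1}\sum_j m_jJ_j^Tv_j=\sigma+o(1).
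\]
Substitute $\lambda_j=\sigma_j-v_j-m_jv_j'+\delta_j$ in (\ref{eq:chi}). Then (\ref{eq:s}) becomes
\begin{equation}\label{eq:tilde}
\tilde\sigma'=-\alpha JM^{-1}(G\tilde\sigma+h)+f,
\end{equation}
where $f_i=-P_iQv_i+y_ia_i$ and $h=-Gv+o(1)$. By (\ref{eq:near}), $h=O(\eta)+o(1)$. We now fix $\eta$ so small that the earlier requirements hold and $|h|\le\gamma^3$ for small $\varepsilon$.

Let $\Pi$ be the orthogonal projection onto $\ker G$, so that $\Pi J=0$ and $\Pi\lambda^*=\lambda^*$. Put $\tilde\sigma^\perp=\tilde\sigma-\Pi\tilde\sigma$, and consider
\begin{multline*}
W=\tfrac12|\Pi\tilde\sigma-\kappa\lambda^*|^2+\tfrac12\max\{1,|\tilde\sigma^\perp|^2\}\\
+4\kappa\gamma^{-2}\sum_im_i|v_i|^2 .
\end{multline*}
Write $W_1$ for the sum of the first two terms. There are two cases.

Where $|\tilde\sigma^\perp|>1$, we have $W_1=\frac12|\tilde\sigma-\kappa\lambda^*|^2$ and $|G\tilde\sigma|\ge\gamma$. The first term of (\ref{eq:tilde}) then contributes to $W_1'$ the amount
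\begin{multline*}
-\alpha\,G\tilde\sigma\cdot M^{-1}(G\tilde\sigma+h)\\
\le-\alpha|G\tilde\sigma|\big(\gamma|G\tilde\sigma|-|h|/\gamma\big)\le0 .
\end{multline*}
Where $|\tilde\sigma^\perp|\le1$, the maximum has zero derivative almost everywhere, and $W_1'=(\Pi\tilde\sigma-\kappa\lambda^*)\cdot f$. In both cases,
\[
W_1'\le(\sigma-\kappa\lambda^*+z)\cdot f\quad\text{for some $z$ with }|z|\le2 .
\]
Now $\sigma_i\cdot P_iQv_i=0$, and $|\sigma_i|<1$ whenever $y_i>0$. Using (\ref{eq:cut}) and (\ref{eq:basic}), we find
\begin{align}
W'&\le\sum_i\Big[\big(2-\tfrac14\kappa\gamma^2\big)|v_i|+(3-\kappa\gamma^2)y_i\Big]\nonumber\\
&\le-\sum_i(|v_i|+y_i).\label{eq:W}
\end{align}

\emph{Part 5: The bounds (\ref{eq:boot}) are never reached.}
We have $|\sigma_i|=1+o(1)$ on $[0,T]$, and so $W(T)\le W_0$. For $\tau\ge T$, (\ref{eq:W}) gives $\frac12|\tilde\sigma-\kappa\lambda^*|^2\le W_0$. Hence, on the whole interval,
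\begin{gather*}
|\sigma|\le\kappa+\sqrt{2W_0}+o(1)<L,\\
\sum_i\int(|v_i|+y_i)\,d\tau\le A_1:=(L+2)T/\gamma+W_0 .
\end{gather*}
The second bound gives $\sum_i\int|\dot r_i|\,dt\le A_1\rho/k_s^2$.

Integrating (\ref{eq:s}) from $\chi(0)=0$ and $\beta(0)=0$ gives $|J\chi|\le2L+1+A_1$. Therefore $|\chi|\le A_2:=(2L+1+A_1)/\gamma$. The derivative of the rotation angle $|\vartheta|$ is the component of $\Omega$ along $\vartheta$. So both $|q|$ and $|\vartheta|$ satisfy the differential inequality $\dot x\le-x+|\xi|$, and both are at most $A_2\rho/k_p$.

Choose $A=2A_2$, and then choose $\varepsilon$ small enough for all the preceding estimates. Together with Parts 1 and 3, this makes every inequality in (\ref{eq:boot}) strict, with a uniform gap. By continuity, (\ref{eq:boot}) holds as long as the solution exists. The estimates of the theorem follow on undoing the scaling.

\emph{Part 6: Existence.}
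Consider the states $(q,Q,\dot q,\Omega,r,\dot r,\sigma)$ that satisfy (\ref{eq:boot}) strictly, with each $r_i$ on the surface and $\dot r_i$ tangent to it. For such a state, let $\Lambda$ be the set of forces $\lambda$ that satisfy (\ref{eq:coul}) and make every $g_i''$ zero. The latter conditions are affine in $\lambda$, and (\ref{eq:coul}) is a convex condition for a fixed state. So $\Lambda$ is convex. It has a closed graph, and it is bounded by the estimate in Part 1.

To see that $\Lambda$ is nonempty, take $\lambda_i$ along $n_i+\mu_i\dot r_i/|\dot r_i|$ if $\dot r_i\ne0$, and along $n_i$ otherwise. By (\ref{eq:gap}), the normal components then solve a linear system with matrix $I+o(1)$ and right side $n_i\cdot\sigma_i+o(1)$. Its solution is positive.

The derivative of the state is affine in $\lambda$. Theorem \ref{th:fil} therefore applies in local coordinates and gives a solution. By Part 5, every solution stays in a compact subset of this set of states, so it extends to $[0,\infty)$.
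\end{proof}

\begin{rem}
The vector $\lambda^*$ appears only in the proof. No agent computes it, and the forces need not converge to a multiple of it. The threshold $\varepsilon$ on the fingertip masses depends only on $\gamma$, and not on the loads, the plan or the accuracy. If the fingertips meet this threshold, the gains $(\rho,k_p,k_s)=(k,k^2,k^3)$ satisfy (\ref{eq:gains}) for all sufficiently large $k$.
\end{rem}

\begin{rem}
Light point-mass fingertips make $\delta_i$ small in (\ref{eq:v}) and make the contact problem in Part 6 solvable. For general inertias, rigid Coulomb contact is subject to Painlev\'e's paradoxes \cite{Ste}. Theorem \ref{th:main} makes no claim in that regime.
\end{rem}

\subsection{Necessity of Force Closure}

\begin{thm}\label{th:nec}
Suppose that Assumption \ref{as:dir} holds.
\begin{enumerate}
\item[(a)] If the grasp has force closure and the fingertips are sufficiently light, then for every $B$ there is $F$ with the following property. For every $\ell>0$, there are gains for which (\ref{eq:local})--(\ref{eq:sig}) achieves
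\begin{equation}\label{eq:goal}
\sup_t\mathcal E(t)\le\ell,\qquad \mathcal S\le\ell,\qquad |\lambda_i|\le F
\end{equation}
for all loads and plans bounded by $B$.
\item[(b)] If the grasp does not have force closure, there is a constant unit load with the following property. For every $F$ and all sufficiently small $\ell$, no inputs achieve (\ref{eq:goal}) for the plan that stays at rest. This holds for all fingertip masses.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), apply Theorem \ref{th:main} with $\rho=B/\varepsilon$ and $F=C\rho$, and take $k_p$ and then $k_s$ large.

For (b), the convex cone $G\mathcal K$ is not all of $\mathbb R^6$. So there is a unit vector $w$ with $w\cdot G\lambda\ge0$ for all $\lambda\in\mathcal K$. Take $w_O=w$ and $w_i=0$, and suppose that (\ref{eq:goal}) holds. Then $|V|\le\ell$ and $|r_i-r_i^0|\le\ell$. Each $\lambda_i$ is within a constant times $\ell F$ of $\mathcal K_i(r_i^0)$. Hence (\ref{eq:obj}) gives
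\[
w\cdot M\dot V\ge1-C_1(\ell F+\ell^2),
\]
where $C_1$ depends only on the object and the grasp. For small $\ell$ the right side is at least $1/2$, which contradicts the boundedness of $V$.
\end{proof}

\subsection{High-Level Plan Generation}
A timed run of $\mathcal T$ that satisfies $\phi$ can be sought by the automata-based procedure of \cite{VD}. That procedure does not involve the contacts, and its output can be executed as follows.

\begin{thm}\label{th:mitl}
Suppose that Assumption \ref{as:dir} holds, the grasp has force closure, the fingertips are sufficiently light, and the loads are bounded. Suppose that $p(0)$ is within $l_0/2$ of the center of a cube, and that $\mathcal T$ has a timed run from this cube that satisfies $\phi$. Then, for every $\ell>0$, there are a plan and gains such that every solution under (\ref{eq:local})--(\ref{eq:sig}) executes this run and satisfies $\phi$. The total slip over the infinite run is at most $\ell$.
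\end{thm}

\begin{proof}
Let $c_d(t)$ pass through the centers of the cubes of the run at the prescribed times. For each transition, use a fixed smooth rest-to-rest motion along the segment. Put $p_d=c_d-c_d(0)$ and $R_d=I$. There are finitely many transitions, each of positive duration, so the loads and the plan are bounded by some $B$.

Apply Theorem \ref{th:nec}(a) with accuracy $\min\{\ell,l_0/4\}$. Then $|p-c_d|\le3l_0/4$ at all times. Every transition is therefore completed on time and within its two cubes. The motion generates the timed word of the run, which satisfies $\phi$.
\end{proof}

Theorems \ref{th:nec}(a) and \ref{th:mitl} solve Problem \ref{pb} under their assumptions.

\section{An Example}\label{sec:ex}

The following example shows that the friction cones must be learned, and that learning them costs slip. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the coordinate vectors. Four fingertips touch the faces of a square pyramid at $r_i^0\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$. The inward normals are
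\[
n_i=-\tfrac{\sqrt3}{2}\,r_i^0+\tfrac12\mathbf e_3,
\]
and we take $a_i=n_i$. In grasp I, the friction angle is $45^\circ$ at $\pm\mathbf e_1$ and $15^\circ$ at $\pm\mathbf e_2$. In grasp II, the two values are exchanged. All other data are the same.

Both grasps have force closure. Indeed, the contact points are not collinear, so $G$ is onto. In grasp I, take $\lambda_i=n_i$ at $\pm\mathbf e_2$ and $\lambda_i=-3r_i^0-\frac12\mathbf e_3$ at $\pm\mathbf e_1$. These forces have zero net force and torque. The latter two make an angle of less than $40^\circ$ with their normals, so all four are interior to their cones. Grasp II is symmetric. By Theorem \ref{th:main}, if the fingertips are light enough, one choice of gains holds both grasps with arbitrarily small total slip.

\begin{prop}\label{pr:slip}
Consider any deterministic causal controller that produces a unique motion when the fingertips are glued to the object. It may be centralized and may measure the contact forces, but it is not told which of the two grasps is present. Let $w_O=(\mathbf e_3,0)$ and $w_i=0$. There is $\ell_*>0$, independent of the controller, such that it cannot achieve both $\mathcal S=0$ and $\sup_t|V(t)|\le\ell_*$ in both grasps.
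\end{prop}

\begin{proof}
Without slip, the motion and the forces in either grasp are those of the glued system. The forces therefore lie in the cones of both grasps, that is, in the cones of half-angle $15^\circ$. Each normal is inclined by $30^\circ$ toward $\mathbf e_3$, so $\mathbf e_3\cdot\lambda_i\ge0$ for all $i$. By (\ref{eq:obj}), $w_O\cdot M\dot V\ge1-|c(V)|$. If $|V|\le\ell_*$ and $\ell_*$ is small, the right side is at least $1/2$, a contradiction.
\end{proof}

In particular, designing for the smallest possible friction coefficient at each contact cannot hold this object, whereas the slip reflex can.

\section{Conclusion and Future Work}\label{sec:Conclusion}\label{sec:con}

For light point-mass fingertips that know a rough inward direction and measure their own slip, force closure is exactly the condition for arbitrarily accurate manipulation with arbitrarily small total slip and bounded forces. Communication, force sensors and knowledge of the friction cones do not enlarge the set of grasps for which this is possible. The results are analytical and have not been tested in simulation or on hardware. It remains open whether they extend to heavy or anisotropic agents, to rolling fingertips, to noisy or sampled slip measurements, and to gains that adapt to an unknown load bound.

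\begin{thebibliography}{99}
\bibitem{VD} C. K. Verginis and D. V. Dimarogonas, ``Distributed cooperative manipulation under timed temporal specifications,'' arXiv:1610.00913, 2016.
\bibitem{VMD} C. K. Verginis, M. Mastellaro, and D. V. Dimarogonas, ``Robust cooperative manipulation without force/torque measurements: Control design and experiments,'' arXiv:1710.11088, 2017.
\bibitem{CSS} P. Culbertson, J.-J. Slotine, and M. Schwager, ``Decentralized adaptive control for collaborative manipulation of rigid bodies,'' arXiv:2005.03153, 2020.
\bibitem{VSD} C. K. Verginis, W. Shaw Cortez, and D. V. Dimarogonas, ``Adaptive cooperative manipulation with rolling contacts,'' in \emph{Proc. American Control Conference}, 2020.
\bibitem{SOMC} W. Shaw-Cortez, D. Oetomo, C. Manzie, and P. Choong, ``Robust object manipulation for tactile-based blind grasping,'' arXiv:1709.02924, 2017.
\bibitem{EWJ} B. B. Edin, G. Westling, and R. S. Johansson, ``Independent control of human finger-tip forces at individual digits during precision lifting,'' \emph{J. Physiology}, vol. 450, 1992.
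\bibitem{VEP} F. Veiga, B. B. Edin, and J. Peters, ``In-hand object stabilization by independent finger control,'' arXiv:1806.05031, 2018.
\bibitem{AAG} T. Ayral, S. Aloui, and M. Grossard, ``Reactive slip control in multifingered grasping: Hybrid tactile sensing and internal-force optimization,'' arXiv:2602.16127, 2026.
\bibitem{Ke} Y. Ke, J. Chen, H. Lv, X. Zhou, and H. Wang, ``TacDexGrasp: Compliant and robust dexterous grasping with tactile feedback,'' arXiv:2603.07040, 2026.
\bibitem{Melan} E. Melan, ``Zur Plastizit\"at des r\"aumlichen Kontinuums,'' \emph{Ingenieur-Archiv}, vol. 9, 1938.
\bibitem{KCB} A. Klarbring, M. Ciavarella, and J. R. Barber, ``Shakedown in elastic contact problems with Coulomb friction,'' \emph{Int. J. Solids and Structures}, vol. 44, pp. 8355--8365, 2007.
\bibitem{DSF} G. De Saxc\'e and Z.-Q. Feng, ``The bipotential method: A constructive approach to design the complete contact law with friction and improved numerical algorithms,'' \emph{Mathematical and Computer Modelling}, vol. 28, 1998.
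\bibitem{Nov} A. B. J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{AFH} R. Alur, T. Feder, and T. A. Henzinger, ``The benefits of relaxing punctuality,'' \emph{J. ACM}, vol. 43, 1996.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{MLS} R. M. Murray, Z. Li, and S. S. Sastry, \emph{A Mathematical Introduction to Robotic Manipulation}. CRC Press, 1994.
\bibitem{Ste} D. E. Stewart, ``Rigid-body dynamics with friction and impact,'' \emph{SIAM Review}, vol. 42, 2000.
\end{thebibliography}

\end{document}
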